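\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\def\A{{\bf A}}
\def\B{{\bf B}}
\def\0{{\bf 0}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\b{{\bf b}}
\def\c{{\bf c}}
\def\d{{\bf d}}
\def\e{{\bf e}}
\def\f{{\bf f}}
\def\r{{\bf r}}
\def\s{{\bf s}}
\def\x{{\bf x}}
\def\y{{\bf y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{game}{Game}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Conditional $(nL^2)^{1/3-\delta}$ Lower Bound for Linear Programming Algorithms with Parallelizable Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an iteration lower bound for linear programming that restricts neither the path of the iterates nor the access to the constraint matrix. It is conditional on the hypothesis that computations with $T$ steps and $(\log T)^{\sigma}$ bits of memory, for some $\sigma<3/2$, admit no polynomial parallel speedup by circuits of polynomial size. For each fixed $\lambda\in[0,1)$ we construct linear programs with $n$ variables and accuracy parameter $L=n^{\lambda+o(1)}$. Under the hypothesis, no algorithm whose iterations are circuits of polynomial size and depth $n^{o(1)}$ solves them in ${\cal O}((nL^2)^{1/3-\delta})$ iterations, for any $\delta>0$. This covers finite-precision interior-point algorithms with higher-order arcs, infeasible iterates, arbitrary neighborhoods and randomization. In particular, none of them has an iteration bound ${\cal O}(n^aL^b)$ with $a<1/3$.
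\end{abstract}

{\bf Keywords:} interior-point method, arc-search, iteration lower bound, parallel complexity, linear programming.

\section{Introduction}

Renegar \cite{renegar} proved that a linear program with $n$ variables can be solved in ${\cal O}(\sqrt{n}L)$ Newton iterations, where $L$ is the number of digits of accuracy. Practical codes need far fewer. Following Mehrotra \cite{mehrotra}, they start from infeasible points and use higher-order directions. Yang and Yamashita \cite{yy} combined these two features in an arc-search algorithm with an ${\cal O}(nL)$ bound, and Yang \cite{yang} pursued the same aim in wider neighborhoods. Lee and Sidford \cite{ls} replaced $n$ by the rank, up to logarithms, by changing the barrier. All of these works do more linear algebra per iteration in order to take fewer or longer steps. It is natural to ask how far this can go. Could an elaborate enough iteration give a bound such as ${\cal O}(n^{1/4}L)$ or ${\cal O}(L\log n)$?

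The classical lower bounds do not settle this. Those of Todd and Ye \cite{ty}, of Deza, Nematollahi and Terlaky \cite{dnt}, and of Allamigeon et al.\ \cite{abgj,agv} concern algorithms that take particular steps or stay near a central path. Oracle lower bounds, such as \cite{dk}, hide the constraint matrix, whereas an interior-point algorithm factorizes it. Complexity theory gives statements free of such restrictions, because linear algebra can be parallelized while linear programming is P-complete \cite{dlr}, even approximately \cite{serna}. However, the direct encoding of a circuit can double an error at every level, so that $L$ grows with the depth. Such an encoding says nothing against a bound ${\cal O}(L\log n)$.

In this paper, we simulate $T$ steps of an arbitrary computation with $(\log T)^{\sigma}$ bits of memory, $\sigma<3/2$, by a linear program with
\[
n=T^{3+o(1)},\qquad L={\cal O}(\log n).
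\]
More generally, we can trade $n$ against $L$ along the curve $nL^2=T^{3+o(1)}$. The constraints do not depend on the computation, which enters only through the objective. This reduction is unconditional. If such computations are inherently sequential (Hypothesis \ref{hyp}), it follows that no algorithm with parallelizable iterations can solve these programs in ${\cal O}((nL^2)^{1/3-\delta})$ iterations, even after unlimited preprocessing of the constraints. We do not reach the upper bound $\sqrt{n}L$: the best exponent of $n$ is only confined to the interval $[1/3,1/2]$. For first-order accuracy the construction does give a matching exponent. Under the same hypothesis, the $1/\epsilon$ parallel time of \cite{sherman,jst} for $\ell_1$ regression over a simplex cannot be improved polynomially.

Several ingredients are borrowed. Excluding polynomial speedups by reductions is Condon's idea of strict P-completeness \cite{condon94}. Writing a game against chance, or a small-space interactive proof, as a linear program is standard \cite{pt,condon89}. Checking a polynomial at a fresh random point comes from \cite{lfkn}. The closest works we know are the small-space verifiers of Fortnow and Lund \cite{fl} and of Goldwasser, Kalai and Rothblum \cite{gkr}, and the hardness of linear programming with preprocessing due to Kalai, Raz and Regev \cite{krr}. These works aim at reductions of polynomial or quasi-polynomial size, while an iteration exponent depends on the exact degree of the polynomial. Our contribution is a verifier with error $\eta$ per step and only $\eta^{-2-o(1)}$ states per step, which is optimal for fingerprints of this kind (Remark \ref{alon}). Lower bounds can also be inferred from conjectures on particular problems that reduce to linear programming, such as stable matching \cite{fmp}. Our hypothesis concerns general computation instead.

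Section 2 defines the class of algorithms and states the hypothesis. Section 3 constructs the linear programs. Section 4 proves the lower bound, and Section 5 concludes.

\section{Problem Descriptions}

We consider the primal-dual pair
\begin{eqnarray}
&&\min\ \c^{\top}\x,\quad \mbox{subject to}\quad \A\x=\b,\ \ \x\ge\0, \label{LP}\\
&&\max\ \b^{\top}\y,\quad \mbox{subject to}\quad \A^{\top}\y+\s=\c,\ \ \s\ge\0, \label{DP}
\end{eqnarray}
with $\A\in\R^{m\times n}$. We write $\e$ for the all-one vector, $\e_u$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the binary logarithm. The residuals are $\r_b=\A\x-\b$ and $\r_c=\A^{\top}\y+\s-\c$. We call $(\x,\y,\s)$ an {\it $\epsilon$-solution} if
\begin{equation}
(\x,\s)\ge\0,\qquad \x^{\top}\s/n\le\epsilon,\qquad \|\r_b\|\le\epsilon,\qquad \|\r_c\|\le\epsilon .
\label{stop}
\end{equation}
Any point passing the stopping test of \cite{yy} is an $\epsilon$-solution. As in that paper, the accuracy parameter is measured from an initial point, which we take to be $(\x^0,\y^0,\s^0)=(\e,\0,\e)$:
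\begin{equation}
L=\max\{\ln(n/\epsilon),\ \ln(\|\r_b^0\|/\epsilon),\ \ln(\|\r_c^0\|/\epsilon)\}.
\label{L}
\end{equation}
Our programs will have optimal solutions with $\x^*\le\x^0$ and $\s^*\le2\s^0$. They therefore meet the usual assumption on the initial point of an infeasible-interior-point algorithm.

We work with families of programs in which $\A$, $\b$ and $\epsilon$ depend only on a size parameter, while $\c\in\{0,1\}^n$ varies. All circuits are Boolean with fan-in two, and need not be uniform.

\begin{definition}
An algorithm for such a family is {\it shallow} if its initialization, its iterations and its output step are computed by circuits of size $n^{{\cal O}(1)}$ and depth $n^{o(1)}$, with the same bounds for all iterations. The circuits may use random bits and may depend on $\A$, $\b$ and $\epsilon$ in any way. The algorithm {\it solves the family in $K$ iterations} if, for every $\c$ in the family, its output after $K$ iterations is an $\epsilon$-solution with probability at least $2/3$.
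\label{shallow}
\end{definition}

Products, determinants and inverses of rational matrices have circuits of polynomial size and polylogarithmic depth \cite{berkowitz}. So does the approximation of polynomial roots \cite{neff}. Hence one shallow iteration can solve polynomially many Newton systems exactly, with different scalings, and can repeat this adaptively $n^{o(1)}$ times. It can compute leverage scores, form the derivatives of a path up to order $n^{o(1)}$, and search along a line, an ellipse or a polynomial arc. In particular, an iteration of the algorithm of \cite{yy} with its quartic step rule is shallow when the iterates are kept to polynomially many bits.

The definition excludes unbounded precision. It also excludes long sequential inner loops, such as the coordinate descent inside the ${\cal O}(\log(n/\epsilon))$ outer iterations of \cite{jkz}, unless the inner steps are counted as iterations.

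Next we describe the computations to be simulated. A {\it program} of length $T$ with memory $M$ consists of a string $z^0\in\{0,1\}^M$ and $T$ instructions. An instruction is a triple $(p_0,p_1,p_2)$ of addresses. The $t$th instruction obtains $z^t$ from $z^{t-1}$ by setting
\begin{equation}
z^t_{p_0}=1-z^{t-1}_{p_1}z^{t-1}_{p_2}
\label{nand}
\end{equation}
and keeping the other bits. The output is $z^T_1$. To avoid confusion, we always call (\ref{LP}) a {\it linear} program from now on.

\begin{hypothesis}
There is a $\sigma\in(1,3/2)$ with the following property. For no $\delta>0$ do circuits of size $T^{{\cal O}(1)}$ and depth ${\cal O}(T^{1-\delta})$ compute the output of every program of length $T$ with memory $M=\lceil(\log T)^{\sigma}\rceil$, given its description.
\label{hyp}
\end{hypothesis}

A computation that runs for $\tau$ steps on $M$ bits of storage can be written as a program with memory ${\cal O}(M)$ and length $\tau M^{{\cal O}(1)}$. Thus the hypothesis holds as soon as one such computation is inherently sequential. The usual candidate is an iterated hash function, as in work on delay functions \cite{bbbf}. Repeated squaring of the transition table does parallelize any program, but it has size $2^{\Omega(M)}$, which is superpolynomial for $\sigma>1$. Some unproved assumption cannot be avoided at present. If every problem in P had circuits of polynomial size and polylogarithmic depth, a single shallow iteration would solve our linear programs.

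\section{Construction of the linear programs}

We first turn a one-player game against chance into a linear program. We then describe a game in which the player can avoid paying only if a given program outputs $1$.

A {\it game} has a finite set of positions, a starting position $u_0$, and a set of moves. Each move $j$ is available at one position and has a cost $c_j\in\{0,1\}$. It either ends the play, or leads to a given position, or leads to one of two positions by the toss of a fair coin. No position can be visited twice. At every position the player may {\it resign}, which is a move of cost $1$ that ends the play. The {\it value} $V$ is the least expected total cost.

Let $P_j(u')$ be the probability that move $j$ leads to $u'$. The matrix $\A$ has one row for each position. For each move $j$, available at $u$, it has the column
\begin{equation}
\e_u-\sum_{u'}P_j(u')\,\e_{u'}
\label{column}
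\end{equation}
with cost $c_j$. For each position $u$, it also has the {\it extra column} $-\e_u$ with cost $1$. We set $\b=\e_{u_0}$. The columns of the resignations form an identity matrix, so $\A$ has full row rank.

\begin{lemma}
The optimal value of {\rm (\ref{LP})} is $V$. There is an optimal solution with $\x^*\le\e$, $\0\le\y^*\le\e$ and $\s^*\le2\e$, in which $\e^{\top}\x^*$ is at most the largest number of moves in a play. Moreover, $\ln(n/\epsilon)\le L\le\ln(3n/\epsilon)$.
\label{opt}
\end{lemma}
\begin{proof}
Let $y^*_u$ be the value of the game started at $u$. Backward induction gives
\[
y_u^*=\min_j\Big\{c_j+\sum_{u'}P_j(u')y^*_{u'}\Big\},
\]
where $j$ runs over the moves at $u$. Since the player may resign, $0\le y_u^*\le1$. Hence $\s^*=\c-\A^{\top}\y^*$ satisfies $\0\le\s^*\le2\e$.

Choose a minimizing move at every position, and let $x_j^*$ be the probability that move $j$ is made under this strategy. Set $x_j^*=0$ for the extra columns. Then $\A\x^*=\b$, $\0\le\x^*\le\e$ and $\c^{\top}\x^*=V=\b^{\top}\y^*$. The sum $\e^{\top}\x^*$ is the expected number of moves.

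Every column has $\ell_1$ norm at most $2$. So $\|\r_b^0\|\le2n+1$ and $\|\r_c^0\|\le\sqrt n$, which gives the bounds on $L$.
\end{proof}

\begin{lemma}
Let $0<\gamma\le1$ and $\epsilon\le\gamma/(30n)$, and let $(\x,\y,\s)$ be an $\epsilon$-solution. If $V=0$, then $\c^{\top}\x<\gamma/2$. If $V\ge\gamma$, then $\c^{\top}\x>\gamma/2$.
\label{round}
\end{lemma}
\begin{proof}
We have $\c^{\top}\x=V+(\y^*)^{\top}\r_b+(\s^*)^{\top}\x\ge V-\sqrt n\,\epsilon$, which proves the second claim.

Now let $V=0$. The columns $\pm\e_u$ of cost $1$ give $|y_u|\le1+\epsilon\le2$. Let $d_u\le n$ be the largest number of moves in a play from $u$. Then $(\A^{\top}\d)_j\ge1$ for every move, and $(\A^{\top}\d)_j\ge-n$ for every extra column. Therefore $\A^{\top}\d+(n+1)\c\ge\e$, and
\[
\e^{\top}\x\le\d^{\top}(\b+\r_b)+(n+1)\c^{\top}\x\le2n+2n\,\c^{\top}\x .
\]
Also $\b^{\top}\y=(\x^*)^{\top}(\c+\r_c-\s)\le\sqrt n\,\epsilon$. Combining these,
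\[
\c^{\top}\x=\b^{\top}\y+\y^{\top}\r_b+\x^{\top}\s-\r_c^{\top}\x\le6n\epsilon+2n\epsilon\,\c^{\top}\x .
\]
Since $2n\epsilon\le1/2$, we get $\c^{\top}\x\le12n\epsilon<\gamma/2$.
\end{proof}

A position of our game cannot store the memory of the program, because $2^M$ is too large. It stores a grid of short fingerprints instead. For an integer $N\ge16$, set
\begin{equation}
w=\lceil\log N\rceil^2,\quad q=2^w,\quad h=\lceil N/\log N\rceil,\quad g=N-h+1,\quad k=wN^2 .
\label{par}
\end{equation}
Then $g\ge N/2$ and $q\ge256N$. Let $\F$ be the field with $q$ elements, and fix distinct $\xi_1,\ldots,\xi_N\in\F$.

Assume $M\le h^2N$, and identify the addresses with distinct triples $(i,j,l)$, where $1\le i,j\le h$ and $0\le l<N$. For $z\in\{0,1\}^M$, let $G_z\in\F[X,Y,Z]$ be the unique polynomial with the following two properties.
\begin{itemize}
\item It has degree less than $h$ in each of $X$ and $Y$, and less than $N$ in $Z$.
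\item For $i,j\le h$, the coefficient of $Z^l$ in $G_z(\xi_i,\xi_j,Z)$ is $z_{(i,j,l)}$. It is zero if the triple is not an address.
\end{itemize}
By interpolation, $G_z=\sum_pz_pE_p$ for fixed polynomials $E_p$.

A {\it table} is an $N\times N$ array of pairs $(\omega_{ij},v_{ij})\in\F^2$. Its entry $(i,j)$ is {\it true for $z$} if $G_z(\xi_i,\xi_j,\omega_{ij})=v_{ij}$, and {\it false} otherwise. A {\it note} is a list of at most three pairs $(p,\zeta)$, each consisting of an address and a bit. It is {\it correct for $z$} if $z_p=\zeta$ for each of its pairs.

Given a table and a note, row $i$ is {\it refreshed} in two steps.
\begin{itemize}
\item[(a)] The player chooses $U\in\F[Y,Z]$, of degree less than $h$ in $Y$ and less than $N$ in $Z$, with $U(\xi_j,\omega_{ij})=v_{ij}$ for all $j$. For every pair $((i,j,l),\zeta)$ of the note whose address lies in row $i$, the coefficient of $Z^l$ in $U(\xi_j,Z)$ must equal $\zeta$. If there is no such $U$, the player must resign.
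\item[(b)] New independent uniform elements $\omega_{i1},\ldots,\omega_{iN}\in\F$ are drawn by $wN$ coin tosses. Each $v_{ij}$ is replaced by $U(\xi_j,\omega_{ij})$, and $U$ is forgotten.
\end{itemize}
A column is refreshed in the same way, with the roles of $X$ and $Y$ exchanged. A {\it sweep} refreshes all rows in order, or all columns in order. A {\it check} consists of $2k$ sweeps with a fixed note, alternating between rows and columns and beginning with rows.

\begin{game}\ \\
Data: a program of length $T$ with memory $M\le h^2N$.
\begin{itemize}
\item[] Step 1: The player chooses any table. A check is performed with the note stating that address $1$ holds the bit $1$.
\item[] Step 2: {\bf for} $t=T,T-1,\ldots,1$
\begin{itemize}
\item[] The player names a triple $(p_0,p_1,p_2)$ and bits $\zeta_0,\zeta_1,\zeta_2$. This move costs $0$ if the triple is the $t$th instruction, and $1$ otherwise. Every value of the table is updated by
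\begin{equation}
v_{ij}\ \leftarrow\ v_{ij}-(1-\zeta_1\zeta_2-\zeta_0)\,E_{p_0}(\xi_i,\xi_j,\omega_{ij}).
\label{undo}
\end{equation}
A check is performed with the note $(p_0,\zeta_0),(p_1,\zeta_1),(p_2,\zeta_2)$.
\end{itemize}
{\bf end (for)}
\item[] Step 3: A last move ends the play. It costs $0$ if all entries of the table are true for $z^0$, and $1$ otherwise.
\end{itemize}
All other moves, apart from resignations, cost $0$.
\label{G}
\end{game}

A position records the current place in this schedule, the table and the current note. During step (b) it also records $U$ and the coins tossed so far. Every table is admitted at every place in the schedule, whether or not it can be reached. The program enters only through the costs, so $\A$ and $\b$ do not depend on it.

\begin{lemma}
As $N\to\infty$, the linear program of Game \ref{G} has $n=T\,2^{(2+o(1))k}$ columns. Every play has at most $12Tk^2$ moves.
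\label{size}
\end{lemma}
\begin{proof}
There are $q^{2N^2}=2^{2k}$ tables, so $n\ge T2^{2k}$. The schedule has $Tk^{{\cal O}(1)}$ places. There are ${\cal O}(M^3)$ notes, $q^{hN}$ polynomials $U$, and at most $2q^N$ strings of coins. Each of these last three numbers is $2^{o(k)}$, because $M\le N^3$ and $h=o(N)$. The starting position has $2^{2k}+1$ moves, and every other position has $2^{o(k)}$ moves. This proves the first claim.

A sweep has $N(wN+1)\le2k$ moves. So a play has at most $(T+1)(4k^2+2)\le12Tk^2$ moves.
\end{proof}

\section{The lower bound}

A fingerprint in a single cell is weak: a refresh makes a wrong claim true with probability up to about $N/q$. We will show that false entries spread along rows and columns, so that removing all of them takes nearly $N^2$ such accidents. Set
\begin{equation}
\kappa=\frac{16N}{q}\le\frac1{16},\qquad \eta=\kappa^{g^2},\qquad \phi(a)=\kappa^{\,g\min\{a,g\}}\quad(a=0,1,2,\ldots).
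\label{pot}
\end{equation}
Then $2^{-k}\le\eta\le1/4$. As $N\to\infty$,
\begin{equation}
\log(1/\eta)=g^2(w-4-\log N)=(1-o(1))k .
\label{eta}
\end{equation}

Fix a string $z$. Before a row sweep, the {\it potential} of a table is $\phi(a)$, where $a$ is the number of rows that contain an entry false for $z$. Before a column sweep, we count columns instead. At the end of a check we count rows, as if the alternation continued. Once the player has made a move of cost $1$, the potential is defined to be $0$ for the rest of the play. The following estimates hold for every strategy, conditionally on the earlier history.

\begin{lemma}
Let $\Phi$ and $\Phi'$ be the potentials before and after a sweep. If the table has a false entry, or the note is not correct for $z$, then
\begin{equation}
\E\,\Phi'\le\frac{\Phi}{4}+\eta .
\label{contract}
\end{equation}
\label{sweep}
\end{lemma}
\begin{proof}
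We may assume that the player has not yet paid. By symmetry, consider a row sweep. Let $I$ be the set of rows that contain a false entry when the sweep begins. If there is none, let $I$ consist of the row of one incorrect pair of the note. Put $\alpha=\min\{|I|,g\}$. Then $\alpha\ge1$ and $\kappa^{g\alpha}\le\Phi$.

For $i\in I$, every polynomial $U$ allowed in step (a) differs from $G_z(\xi_i,Y,Z)$. Let $H(Y,Z)\ne0$ be the difference. The coefficient of some power of $Z$ in $H$ is a nonzero polynomial in $Y$ of degree less than $h$. Hence $H(\xi_j,Z)\ne0$ for at least $g$ indices $j$. Each of these univariate polynomials has fewer than $N$ roots. The new points $\omega_{ij}$ are drawn after $U$ is chosen. So the corresponding entries become true independently, each with probability at most $N/q=\kappa/16$.

Fix a set $J$ of $r<g$ columns. Consider the event that the player does not resign and that, after the sweep, all false entries lie in the columns $J$. On this event, at least $g-r$ of the above entries become true in every row of $I$. Conditioning on the rows one after another, we see that the event has probability at most $(\kappa/16)^{\alpha(g-r)}$.

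If at least $g$ columns contain a false entry, then $\Phi'\le\eta$. There are at most $2^N$ sets $J$ of each size. Therefore
\begin{align*}
\E\,\Phi'&\le\eta+\sum_{r=0}^{g-1}2^N\Big(\frac{\kappa}{16}\Big)^{\alpha(g-r)}\kappa^{gr}\\
&=\eta+\kappa^{g\alpha}\sum_{r=0}^{g-1}2^N\,16^{-\alpha(g-r)}\,\kappa^{\,r(g-\alpha)} .
\end{align*}
The quantity $\alpha(g-r)+r(g-\alpha)$ is affine in $\alpha$. It equals $g+r(g-2)$ at $\alpha=1$ and $g(g-r)$ at $\alpha=g$, so it is at least $g$. Using $\kappa\le1/16$ and $2^N\le4^g$, the last sum is at most $g\,4^g\,16^{-g}\le1/4$. This proves (\ref{contract}).
\end{proof}

\begin{lemma}
Let $\Phi_{\rm in}$ and $\Phi_{\rm out}$ be the potentials before and after a check, and let $\theta=(1-2\eta)^{2k}$. Then
\begin{itemize}
\item[(i)] $\E(1-\Phi_{\rm out})\ge\theta\,(1-\Phi_{\rm in})$;
\item[(ii)] if the note is not correct for $z$, then $\E(1-\Phi_{\rm out})\ge\theta$.
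\end{itemize}
\label{check}
\end{lemma}
\begin{proof}
We claim that every sweep satisfies $\E(1-\Phi')\ge(1-2\eta)(1-\Phi)$. This is clear if $\Phi=1$, or if the player has already paid. Otherwise the table has a false entry and $\Phi\le1/2$. Lemma \ref{sweep} then gives
\[
\E(1-\Phi')\ge1-\Phi-\eta\ge(1-2\eta)(1-\Phi).
\]
Applying the claim $2k$ times proves (i).

If the note is not correct, then (\ref{contract}) holds for every sweep, even one that begins with no false entry. Hence
\[
\E\,\Phi_{\rm out}\le4^{-2k}+\frac43\eta\le3\eta .
\]
Since $\eta\le1/4$, we have $1-3\eta\ge(1-2\eta)^2\ge\theta$. This proves (ii).
\end{proof}

Part (ii) is the reason for keeping the note through many sweeps. An incorrect note lets the player cancel all false entries at once in (\ref{undo}). But it then creates new false entries in every sweep, until they have spread over the table again.

\begin{lemma}
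If the program outputs $1$, then Game \ref{G} has value $V=0$. If it outputs $0$, then
\begin{equation}
V\ge\exp(-16k\eta T).
\label{gap}
\end{equation}
\label{value}
\end{lemma}
\begin{proof}
Suppose that in round $t$ of Step 2 the player names the $t$th instruction, with a note that is correct for $z^{t-1}$. By (\ref{nand}),
\[
G_{z^t}=G_{z^{t-1}}+(1-\zeta_1\zeta_2-\zeta_0)E_{p_0}.
\]
So an entry is true for $z^{t-1}$ after (\ref{undo}) if and only if it was true for $z^t$ before.

Let the output be $1$. The player starts with a table that is true for $z^T$ and always names the right instruction and bits. In each refresh, the player chooses the restriction of the current polynomial $G_z$ to the row or column. All entries remain true, and nothing is paid.

Let the output be $0$, and fix any strategy. Let $\Psi_T$ be the potential for $z^T$ after Step 1. Let $\Psi_{t-1}$ be the potential for $z^{t-1}$ after round $t$ of Step 2. The note of Step 1 is not correct, so $\E(1-\Psi_T)\ge\theta$ by Lemma \ref{check}(ii). In round $t$, condition on the history up to and including the player's choice of triple and bits. There are three cases.
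\begin{itemize}
\item If the player has paid by then, $\Psi_{t-1}=0$.
\item If the player has not paid and the note is correct for $z^{t-1}$, the check begins with potential $\Psi_t$, and Lemma \ref{check}(i) applies.
\item If the player has not paid and the note is not correct, Lemma \ref{check}(ii) applies.
\end{itemize}
In each case the conditional expectation of $1-\Psi_{t-1}$ is at least $\theta(1-\Psi_t)$. Hence $\E(1-\Psi_0)\ge\theta^{T+1}$.

A play of total cost $0$ has $\Psi_0=1$, by Step 3. So the total cost is always at least $1-\Psi_0$. Using $1-2\eta\ge\exp(-4\eta)$ and $T+1\le2T$, we obtain (\ref{gap}).
\end{proof}

We can now state the reduction. It does not use Hypothesis \ref{hyp}.

\begin{theorem}
Fix $\sigma\in(1,3/2)$ and $\beta\in(0,1]$. For every sufficiently large $T$ there are $\A$, $\b$, $\epsilon$ and $\gamma$, and a circuit of size $T^{{\cal O}(1)}$ and depth ${\cal O}(\log T)$, with the following properties. The circuit maps each program of length $T$ with memory $M=\lceil(\log T)^{\sigma}\rceil$ to a vector $\c\in\{0,1\}^n$, and:
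\begin{itemize}
\item[(i)] $n=T^{1+2\beta+o(1)}$ and $L=\Theta(T^{1-\beta}+\log T)$, so that $nL^2=T^{3+o(1)}$.
\item[(ii)] $\A$ has full row rank, entries in $\{0,\pm1,-1/2\}$, and at most three nonzero entries per column, and $\b$ is a unit vector. There is an optimal solution with $\x^*\le\e$ and $\s^*\le2\e$.
\item[(iii)] For every $\epsilon$-solution $(\x,\y,\s)$, the program outputs $1$ if and only if $\c^{\top}\x<\gamma/2$.
\end{itemize}
\label{reduction}
\end{theorem}
\begin{proof}
Take the smallest $N\ge16$ for which $16k\eta\le T^{-\beta}$. Consecutive values of $N$ give values of $k$ whose ratio tends to $1$. So (\ref{eta}) yields
\[
k=(\beta+o(1))\log T .
\]
By (\ref{par}), $h^2N=\Omega(k^{3/2}/\log^5k)$. Since $\sigma<3/2$, we have $M\le h^2N$ for large $T$. We take the linear program of Game \ref{G}, with
\[
\gamma=2^{-\lceil2T^{1-\beta}\rceil},\qquad \epsilon=\frac{\gamma}{30n}.
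\]
Lemmas \ref{opt} and \ref{size}, together with (\ref{column}), give (i) and (ii). By Lemma \ref{value}, $V=0$ if the output is $1$, and $V\ge\exp(-T^{1-\beta})\ge\gamma$ if it is $0$. So Lemma \ref{round} gives (iii).

It remains to compute $\c$. Each entry is a constant, or compares one instruction with a fixed triple, or tests a fixed table against $z^0$. The last test is a conjunction of $k$ parity conditions on the bits of $z^0$, because $\F$ is a vector space over the field with two elements. All entries can therefore be computed in parallel within the stated bounds.
\end{proof}

The main theorem follows.

\begin{theorem}
Assume Hypothesis \ref{hyp}, and fix $\lambda\in[0,1)$. There is a family of linear programs satisfying Theorem \ref{reduction}(ii), with $L=n^{\lambda+o(1)}$, such that for no $\delta>0$ does a shallow algorithm solve the family in
\[
{\cal O}\big((nL^2)^{1/3-\delta}\big)
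\]
iterations. For $\lambda=0$ the family has $L={\cal O}(\log n)$. In particular, no shallow algorithm for linear programming has an iteration bound ${\cal O}(n^aL^b)$ with constants $a<1/3$ and $b$.
\label{main}
\end{theorem}
\begin{proof}
Apply Theorem \ref{reduction} with the $\sigma$ of the hypothesis and $\beta=(1-\lambda)/(1+2\lambda)$. Then $(1-\beta)/(1+2\beta)=\lambda$, so $L$ is as claimed.

Suppose that a shallow algorithm has the stated bound, where we may assume $\delta<1/3$. Given a program, we compute $\c$, run the algorithm, and compare $\c^{\top}\x$ with $\gamma/2$. The comparison has polylogarithmic depth. This gives a randomized circuit of size $T^{{\cal O}(1)}$ and depth $T^{1-3\delta+o(1)}$ that finds the output with probability at least $2/3$.

Take the majority of polynomially many independent copies, so that the error probability is below the reciprocal of the number of programs. Some choice of the random bits is then right for all programs. Fixing it gives a deterministic circuit of size $T^{{\cal O}(1)}$ and depth ${\cal O}(T^{1-\delta})$, contrary to Hypothesis \ref{hyp}.
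\end{proof}

The same linear programs determine the parallel cost of low accuracy. Consider
\begin{equation}
\min\ \|\B\x-\f\|_1,\quad\mbox{subject to}\quad\e^{\top}\x=1,\ \ \x\ge\0,
\label{l1}
\end{equation}
where $\f$ and the columns of $\B$ have $\ell_1$ norm at most $2$, and both dimensions of $\B$ are at most $n$. The methods of \cite{sherman,jst} approximate the optimal value within $\epsilon$ by ${\cal O}(\epsilon^{-1}\log^{{\cal O}(1)}(n/\epsilon))$ matrix-vector products and elementary vector operations.

\begin{corollary}
Assume Hypothesis \ref{hyp}. For no $\delta>0$ can the optimal value of {\rm (\ref{l1})} be approximated within $\epsilon$ by circuits of size $(n/\epsilon)^{{\cal O}(1)}$ and depth $\epsilon^{-1+\delta}n^{o(1)}$.
\end{corollary}
\begin{proof}
Take $\beta=1$ in Theorem \ref{reduction}, so that $\gamma=1/4$. Let $D$ be the least power of two with $D\ge12Tk^2$. Then $D=T^{1+o(1)}$. Obtain $\B$ from $\A$ by replacing every column of cost $1$ with zero, and put $\f=\b/D$.

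If $V=0$, then $\x^*$ uses only columns of cost $0$, and $\e^{\top}\x^*\le D$ by Lemmas \ref{opt} and \ref{size}. Take $\x^*/D$ and put the remaining weight on a zero column. This shows that the optimal value of (\ref{l1}) is $0$.

If $V\ge1/4$, we use $\B^{\top}\y^*\le\0$ and $\0\le\y^*\le\e$. Every $\x\ge\0$ satisfies
\[
\|\B\x-\f\|_1\ge(\y^*)^{\top}(\f-\B\x)\ge\frac{1}{4D}.
\]
Accuracy $\epsilon=1/(10D)$ therefore reveals the output of the program. The circuits in question would do so in depth $T^{1-\delta+o(1)}$, contrary to the hypothesis.
\end{proof}

\begin{remark}
The exponent $1/3$ comes from having $\eta^{-2-o(1)}$ tables for error $\eta$, and no fingerprint of this kind can do with substantially fewer. Suppose that each $z\in\{0,1\}^M$ has a set ${\cal V}_z$ of true tables and a probability distribution $\pi_z$ on ${\cal V}_z$, with $\pi_{z'}({\cal V}_z)\le\eta$ for $z'\ne z$. The matrix $(\pi_{z'}({\cal V}_z))$ has order $2^M$, unit diagonal, and off-diagonal entries in $[0,\eta]$. Its rank is at most the number of tables. By a theorem of Alon \cite{alon}, such a matrix has rank $\Omega(M\eta^{-2}/\log(1/\eta))$ whenever $2^{-M/2}\le\eta<1/4$. This limits the method, and does not rule out a stronger lower bound by other means.
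\label{alon}
\end{remark}

\section{Conclusions}

We have shown that a linear program with $n$ variables can simulate $n^{1/3-o(1)}$ steps of any computation with slightly superlogarithmic memory, while requiring only ${\cal O}(\log n)$ digits of accuracy. If such computations are inherently sequential, then higher-order arcs, infeasible iterates, new barriers and randomization cannot bring the exponent of $n$ in the iteration count below $1/3$, as long as each iteration is shallow. Whether the best exponent is $1/3$, $1/2$, or lies between them is not decided here.

\end{document}
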